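\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath,bm}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\bm{1}}

\title{\LARGE \bf Programming nonlinear opinion dynamics with a common bias, with application to task allocation on unknown networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what one scalar bias, shared by all agents, can make nonlinear opinion dynamics with $\tanh$ saturation do when the network is unknown. We assume that the weight matrices have uniformly bounded absolute row sums and satisfy a nonresonance condition. For every continuous message-passing rule we construct one open-loop bias that steers the neutral state to the output of the rule, up to a positive gain and to any accuracy, on all such networks of all sizes at once. Conversely, every bias produces a limit of such rules. The gain is small, but it has an explicit lower bound that does not involve the number of agents. On graphs of bounded degree, a task assignment can therefore be enforced with a uniform margin if and only if a constant-round anonymous algorithm computes it. Given a bound on the population size, one bias yields any chosen allocation, rounded to whole agents, on every connected graph whose agents are separated by color refinement. Finally, on a known dense Erd\H{o}s--R\'enyi graph with $N$ agents, with high probability a bounded bias reaches each of the $2^N$ assignments in unit time with margin $\exp(-(\log N)^{O(1)})$. The linearized model cannot reach margin $N^{-N/9}$ for most of them.
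\end{abstract}

\section{INTRODUCTION}

We study how far a group of agents governed by nonlinear opinion dynamics (NOD) \cite{NOD} can be controlled through a single bias that every agent receives. The question comes from Paine, Bizyaeva and Benjamin \cite{PBB}, who use such a bias to divide robots between two tasks in a repeated game. Each robot chooses its task by the sign of its opinion. In their simulations the communication graph is drawn again in every round.

They ask when the bias can control the allocation precisely, and they point out that NOD lacks a theory of controllability. Their theorem treats the linearized model projected onto a sphere, under three conditions on one eigenvector of the graph. Their scenario calls for much more, since nobody knows the current graph. This leads to two questions. Which outcomes can one bias signal enforce on all graphs simultaneously? And how do the resulting opinions scale as the population grows?

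We show that a time-varying bias acts as a program. An agent in NOD holds one real number and has fixed weights. Nevertheless, a suitable bias makes the group reproduce, up to scale, the output of any continuous message-passing algorithm, however many rounds and variables that algorithm uses.

Other allocation schemes for NOD change the signs of edges \cite{Switching} or give each agent its own biases \cite{Thota}. Equitable partitions are a classical obstruction to the control of linear networks \cite{Rahmani}, and symmetry can obstruct nonlinear ones \cite{Whalen}. Even a controllable symmetric linear network with one input needs exponentially large energy \cite{Pasqualetti}. Sontag and Sussmann \cite{SS} proved that $\dot{\bm x}=\tanh(W\bm x+c(t)\bm w)$ is controllable if the entries of $\bm w$ are nonzero and distinct up to sign. For a common bias the analogous condition asks for distinct degrees, which no graph with two or more vertices has.

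Our method builds on the local controllability of odd systems \cite{Brunovsky,Sussmann}, on Coron's return method \cite{Coron}, and on ensemble control \cite{LK,ABS}. The general criterion for infinite ensembles in \cite{ABS} concerns driftless systems on a fixed manifold and an averaged error. Here there is a drift, the dimension is unbounded, and the error must be small at every agent of every network. Work on graph neural networks is also close. One scalar per node suffices to \emph{distinguish} whatever color refinement distinguishes \cite{Amir,Bravo}. Results on \emph{approximating} a prescribed output, such as \cite{Boker}, choose the update maps and feature dimensions freely. Universality through biases alone was proved in \cite{Williams} for wide random networks with a separate bias at each neuron. In our setting the update map is fixed, and the only freedom is one scalar function of time.

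We make three contributions, all for $\tanh$ saturation. First, for networks with bounded weights and nonresonant row sums, the responses to a bias are, up to scale and closure, exactly the message-passing rules, and we bound the scale from below (Theorem~\ref{th:main}). Second, on nonresonant graphs of bounded degree, the assignments enforceable with a uniform margin are exactly the local ones. For bistable, sufficiently weakly coupled agents they can be made permanent, with opinions of order one (Theorem~\ref{th:local}). This gives exact allocation on unknown graphs that color refinement separates (Corollary~\ref{cor:exact}). Third, on dense random graphs the nonlinearity replaces the exponential cost of linear control by a quasi-polynomial one (Theorem~\ref{th:random}). We do not address the conjecture in \cite{PBB}, which concerns equilibria under a nearly constant bias.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:models} describes the models. Section~\ref{sec:main} contains the main results. Section~\ref{sec:apps} applies them to the game and to random graphs, and Section~\ref{sec:end} discusses their limits.

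\section{MATHEMATICAL NOTATION AND PRELIMINARIES}\label{sec:prelim}

We write $\|\cdot\|$ for the maximum norm and for the induced matrix norm, which is the largest absolute row sum. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The all-ones vector is $\one$, the identity is $\mathcal I$, and $\circ$ is the entrywise product. Powers and scalar functions act on vectors entrywise. A graph $G$ is simple and undirected, with $N$ agents and adjacency matrix $A$. The letter $C$ denotes an absolute constant that may change between occurrences.

\subsection{Vector Fields and Brackets}

We use $\ad_XY=[X,Y]=DY\,X-DX\,Y$. A \emph{Lie polynomial} is a formal real linear combination of iterated brackets of letters. Its \emph{length} is the largest number of letters in a term. Its \emph{weight} is the sum of the absolute values of its coefficients.

Vector fields are holomorphic near the origin of $\mathbb C^N$, and $|Y|_r=\sup_{\|\bm z\|<r}\|Y(\bm z)\|$. Cauchy's estimate on complex lines gives, in every dimension,
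\begin{equation}\label{eq:cauchy}
|DY|_{r-h}\le \frac{|Y|_r}{h},\qquad |[X,Y]|_{r-h}\le \frac{2|X|_r|Y|_r}{h}.
\end{equation}
Taking $h=r/\ell$ shows that an iterated bracket of $Y_1,\dots,Y_\ell$, evaluated at $0$, has norm at most
\begin{equation}\label{eq:multi}
(2\ell/r)^{\ell-1}\,|Y_1|_r\cdots|Y_\ell|_r .
\end{equation}
The pushforward of $Y$ by a map $\Phi$ is $(\Phi_*Y)(\bm z)=D\Phi(\Phi^{-1}\bm z)\,Y(\Phi^{-1}\bm z)$.

\subsection{Three Known Estimates}

The following facts are needed only in Section~\ref{sec:random}. ``With high probability'' means with probability tending to one as $N\to\infty$.

\begin{proposition}[\cite{RV,FK,Cover}]\label{prop:known}
\
\begin{enumerate}
\item[i.] If $\bm\xi$ has independent uniform $\pm1$ entries and $M$ is a real matrix, then $|\bm\xi^TM\bm\xi-\operatorname{tr}M|>t$ has probability at most $2\exp(-C^{-1}\min\{t^2/\|M\|_F^2,\ t/\|M\|_2\})$.
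\item[ii.] For fixed $p\in(0,1)$, with high probability all adjacency eigenvalues of $G(N,p)$ except the largest are $O(\sqrt N)$ in modulus.
\item[iii.] A subspace of $\mathbb R^N$ of dimension at most $k+1$ meets at most $2\sum_{j=0}^{k}\binom{N-1}{j}$ open orthants.
\end{enumerate}
\end{proposition}

\section{BACKGROUND: OPINION, MESSAGE-PASSING AND GAME MODELS}\label{sec:models}

\subsection{Opinion Dynamics with a Common Bias}

The opinions $\bm x\in\mathbb R^N$ obey
\begin{equation}\label{eq:nod}
\dot{\bm x}=f(\bm x)+b(t)\one,\qquad f(\bm x)=-d\bm x+u\tanh(W\bm x),
\end{equation}
with resistance $d>0$ and attention $u>0$. The model of \cite{PBB} has $W=\alpha\mathcal I+\gamma A$. We also allow directed, signed and weighted networks. We write $\bm w=W\one$ for the vector of row sums.

Agent $i$ takes task $\mathcal T_1$ if $x_i\ge0$ and task $\mathcal T_2$ otherwise. A state realizes an \emph{assignment} $\bm\sigma\in\{\pm1\}^N$ with \emph{margin} $\mu>0$ if $\sigma_ix_i\ge\mu$ for all $i$. Unless stated otherwise, trajectories start at the neutral state $\bm x(0)=0$.

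\subsection{Message-Passing Rules}

\begin{definition}[Message-passing rule]
An $r$-round rule $\phi$ is given by continuous maps $\psi_0,\dots,\psi_{r-1}$ between Euclidean spaces, the last one scalar valued. On a network $W$ it sets $h_i^0=1$ and
\[
h_i^{k+1}=\psi_k\Big(h_i^k,\ \sum_jW_{ij}h_j^k\Big),
\]
and it outputs $\phi(W)=(h_1^r,\dots,h_N^r)^T$.
\end{definition}

\begin{definition}[Tree polynomial]
The \emph{tree monomials} are $\one$ and the expressions
\begin{equation}\label{eq:monomial}
(WM_1)\circ\cdots\circ(WM_k),\qquad k\ge1,
\end{equation}
in which $M_1,\dots,M_k$ are tree monomials. A \emph{tree polynomial} is a real linear combination of them. Its \emph{order} is the largest number of occurrences of $W$ in a term. Its \emph{weight} is the sum of the absolute values of its coefficients.
\end{definition}

Tree monomials count weighted homomorphisms from rooted trees, whose link to color refinement is due to \cite{Dvorak}. Tree polynomials are closed under sums, entrywise products and multiplication by $W$. They are exactly the rules whose maps $\psi_k$ are polynomials. When $\|W\|\le L$, the arguments of each $\psi_k$ lie in a fixed compact set. By the Weierstrass theorem, every message-passing rule is therefore a limit of tree polynomials, uniformly over all $W$ of all sizes with $\|W\|\le L$.

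\subsection{Division of Labor Game}

If a fraction $y$ of the agents take $\mathcal T_1$, the average reward in the game of \cite{PBB} is
\begin{equation}\label{eq:reward}
\mathcal R(y)=\pi_{11}y^2+2\pi_{12}y(1-y)+\pi_{22}(1-y)^2 .
\end{equation}
The payoffs are unknown, and we assume $\pi_{12}>\max\{\pi_{11},\pi_{22}\}$. Then $\mathcal R$ is strictly concave. Its maximizer is the mixed Nash equilibrium $y^*=(\pi_{12}-\pi_{22})/(2\pi_{12}-\pi_{11}-\pi_{22})$.

\section{MAIN RESULTS: THE BIAS AS A PROGRAM}\label{sec:main}

\subsection{Goal of the Design}

Given a rule $\phi$, we look for a bias and a gain $\mu>0$ such that:
\begin{enumerate}
\item $\bm x(T)/\mu$ is close to $\phi(W)$ at every agent;
\item neither the bias nor the gain depends on $W$ or its size;
\item the bias has small amplitude and small slope.
\end{enumerate}
We work with the following class of networks.

\begin{assumption}\label{as:class}
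A number $L\ge1$ and a nonempty compact set $\Sigma\subset[-L,L]$ are fixed, with
\[
\delta=\min\{|y+y'|: y,y'\in\Sigma\}>0 .
\]
The class $\mathcal W$ consists of all real square matrices, of any size, with $\|W\|\le L$ and all row sums in $\Sigma$. We put $\kappa=L/\delta$.
\end{assumption}

We call the condition $\delta>0$ \emph{nonresonance}. It holds, for example, if all row sums have one sign and stay away from zero. It implies $|w_i|\ge\delta/2$ and $\kappa\ge1/2$.

The construction has two parts. We first move all odd systems along a prescribed Lie bracket with one control. We then show that the brackets of \eqref{eq:nod} approximate all tree polynomials.

\subsection{One Control for All Odd Systems}

The next lemma is a quantitative, dimension-free counterpart of Brunovsk\'y's theorem \cite{Brunovsky}. Repeating a variation with the opposite sign is a standard way to produce a bracket; see, for example, \cite{BM}. The recursive cancellation in Step~4 uses Thue--Morse signs and resembles concatenated dynamical decoupling \cite{KL}.

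\begin{lemma}\label{lem:odd}
Let $P$ be a Lie polynomial in two letters, of length at most $s\ge1$ and weight at most $K\ge1$, and let $0<\varepsilon\le1$. There are $T_0,\mu\in(0,\varepsilon]$ and a step function $v:[0,T_0]\to[-1,1]$ such that
\[
\log(1/\mu)\le Cs^2\big(s^2+\log(K/\varepsilon)\big)
\]
and the following holds in every dimension. If $F$ is odd with $|F|_1\le1$, and $B$ is constant with $\|B\|\le1$, then the solution of $\dot{\bm z}=F(\bm z)+v(t)B$, $\bm z(0)=0$, satisfies
\[
\|\bm z(T_0)/\mu-P(F,B)(0)\|\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Put $\rho=2^{-C_0s^2}\varepsilon^2/K$, where the absolute constant $C_0$ is chosen last. We write $C_s$ for quantities bounded by $(2s)^{Cs}$, with $C$ independent of $C_0$.

\emph{Step 1: normal form.} By the Jacobi identity, a bracket of length $\ell$ is a signed sum of at most $2^\ell$ brackets $\ad_{Z_1}\cdots\ad_{Z_{\ell-1}}Z_\ell$ with $Z_j\in\{F,B\}$. For $\ell\ge2$ we may take $Z_\ell=B$. The term $F$ itself can be dropped, since $F(0)=0$. Put $X_\pm=F\pm B/2$, and substitute $F=(X_++X_-)/2$ and $B=X_+-X_-$ inside the operators $\ad$. We get $P(F,B)(0)=Y(0)$, where
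\[
Y=\sum_\omega c_\omega Y_\omega,\qquad Y_\omega=\ad_{X_{\omega_k}}\cdots\ad_{X_{\omega_1}}B .
\]
The sum runs over sign words $\omega$ of length $0\le k<s$, and $\sum|c_\omega|\le K':=4^sK$.

\emph{Step 2: short flows.} Let $\Phi$ be the flow of a control bounded by $1$ over a time $t\le h/8$, where $h<r\le1/2$. Trajectories have speed at most $2$. Since $|DF|_{1/2}\le2$, we have $\|D\Phi-\mathcal I\|\le4t$ along trajectories of norm below $1/2$. With \eqref{eq:cauchy} this gives, for any field $V$,
\begin{equation}\label{eq:tr1}
|\Phi_*V-V|_{r-h}\le Cth^{-1}|V|_r .
\end{equation}
If $\Phi=\Phi_t$ is the flow of $X=X_\pm$, then $\frac{d}{dt}(\Phi_t)_*V=-(\Phi_t)_*[X,V]$. Applying \eqref{eq:tr1} to $[X,V]$, with $h/2$ in place of $h$, gives
\begin{equation}\label{eq:tr2}
|\Phi_*V-V+t[X,V]|_{r-h}\le Ct^2h^{-2}|V|_r .
\end{equation}
From now on $h=1/(4s+4)$ and $r_k=\frac12-(k+1)h$. For large $C_0$, all durations below are at most $h/16$.

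\emph{Step 3: prescribing the first variation.} A \emph{block} is a pair $(v,\beta)$ of step functions on some interval $[0,T]$, with $|v|\le1/2$ and $|\beta|\le1$. Its \emph{variation field} is
\[
V=\int_0^T\beta(t)\,(\Phi_{t,T})_*B\,dt ,
\]
where $\Phi_{t,T}$ is the flow of the control $v$. If a trajectory of $v$ ends at $\bm p$, the derivative of its endpoint in the direction $\beta$ is $V(\bm p)$. Running one block and then a second gives the field $\Psi_*V_{\rm first}+V_{\rm second}$, where $\Psi$ is the flow of the second.

For $0\le k<s$ put $\tau_k=\rho^{s-k}$ and $\lambda_k=\tau_0\cdots\tau_k$. Fix a word $\omega$. Let $\Gamma_0$ be the block $(0,1)$ of duration $\tau_0$. Let $\Gamma_k$ consist of three consecutive parts:
\begin{enumerate}
\item $\Gamma_{k-1}$ with $\beta$ negated;
\item the block $(\omega_k/2,\,0)$ of duration $\tau_k$;
\item $\Gamma_{k-1}$.
\end{enumerate}
By induction $\Gamma_k$ lasts at most $2\tau_k$. Its variation field is $V_k=V_{k-1}-\Psi_*\Phi_*V_{k-1}$. Here $\Phi$ is the flow of $X_{\omega_k}$ over time $\tau_k$, and $\Psi$ lasts at most $2\rho\tau_k$. By \eqref{eq:tr1} and \eqref{eq:tr2}, each used with $h/2$,
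\[
|V_k-\tau_k[X_{\omega_k},V_{k-1}]|_{r_k}\le C\rho\,\tau_kh^{-2}|V_{k-1}|_{r_{k-1}} .
\]
Also $|V_0/\tau_0-B|_{r_0}\le C\rho/h$. Induction with \eqref{eq:cauchy} now gives, for a word of length $k$,
\[
|V_k/\lambda_k-Y_\omega|_{r_k}\le C_s\rho,\qquad |Y_\omega|_{r_k}\le C_s .
\]

Put $\lambda=\lambda_{s-1}=\rho^{s(s+1)/2}$. In the block of $\omega$, multiply $\beta$ by $c_\omega\lambda/(K'\lambda_k)$, which has modulus at most $1$. Concatenate the blocks of all words. The resulting block $(v^0,\beta)$ has duration $T_*\le2^{s+1}\rho$. By \eqref{eq:tr1}, its variation field $V$ satisfies
\begin{equation}\label{eq:var}
|K'V/\lambda-Y|_{1/4}\le C_sK'\rho,\qquad |Y|_{1/4}\le C_sK' .
\end{equation}

\emph{Step 4: returning to the origin.} Let $v^{j+1}$ be $-v^j$ followed by $v^j$. Put $n=2s(s+1)+4$ and $T_0=2^nT_*$. For large $C_0$ we have $4T_0\le\sqrt\rho\le\varepsilon$.

Let $\Phi^j$ be the flow of $v^j$, and let $\bm p_j=\Phi^j(0)$. Since $F$ is odd, the control $-v^j$ steers $0$ to $-\bm p_j$. Hence
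\[
\bm p_{j+1}=\Phi^j(-\bm p_j)=(\Phi^j-\mathrm{id})(-\bm p_j)-(\Phi^j-\mathrm{id})(0).
\]
For $j\le n$, the map $\Phi^j-\mathrm{id}$ has Lipschitz constant at most $4T_0\le\sqrt\rho$ on $\|\bm z\|<1/4$. As $\|\bm p_0\|\le\sqrt\rho$, we obtain $\|\bm p_n\|\le\rho^{n/2}=\rho^2\lambda^2$.

\emph{Step 5: the control.} The signal $v^n$ ends with a copy of $v^0$. Define $v$ by adding $\rho\lambda\beta$ to that copy. The endpoint is a holomorphic function of the coefficient of $\beta$ in the disk of radius $1/2$, and its norm there is at most $1$. Therefore
\[
\|\bm z(T_0)-\bm p_n-\rho\lambda V(\bm p_n)\|\le C\rho^2\lambda^2 .
\]
Put $\mu=\rho\lambda^2/K'$. By \eqref{eq:var}, \eqref{eq:cauchy} and the bound on $\bm p_n$,
\[
\|\bm z(T_0)/\mu-Y(0)\|\le C_sK'\rho\le\varepsilon
\]
for large $C_0$. The bounds on $\mu$ follow from its definition. Neither $v$ nor $\mu$ depends on $F$ or $B$.
\end{proof}

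\subsection{Tree Polynomials as Brackets}

In this subsection Assumption~\ref{as:class} holds with $L=1$. We use the fields
\[
g(\bm x)=\one,\qquad E(\bm x)=\bm x,\qquad X(\bm x)=\tanh(W\bm x),
\]
so that $f=-dE+uX$. Only $f$ and $g$ are available to the controller. However, averaging $f$ over two large opposite shifts along $\one$ cancels the saturated term and leaves $-dE$. The next lemma obtains the same effect from brackets near the origin, using Euler's transformation of a power series.

\begin{lemma}\label{lem:euler}
Let $0<\eta\le1/2$. There are $n\le C(\kappa\log(1/\eta))^4$ and real numbers $c_0,\dots,c_n$ with $\sum|c_j|\le2^n$ such that
\[
\tilde E=-\frac1d\sum_{j=0}^nc_j\ad_g^{2j}f
\]
satisfies $|\tilde E-E|_{1/4}\le u\eta/d$ for every $W\in\mathcal W$.
\end{lemma}

\begin{proof}
Fix a complex $y$ with $|y|\le1/4$ and a real $w$ with $1/(2\kappa)\le|w|\le1$. Define
\[
H(z)=\tfrac12\big[\tanh(y+w\sqrt z)+\tanh(y-w\sqrt z)\big].
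\]
This does not depend on the choice of square root. Its Taylor series at $0$ is $\sum_jw^{2j}\tanh^{(2j)}(y)\,z^j/(2j)!$.

If $\operatorname{Re}z>-1/4$, then $\xi=y\pm w\sqrt z$ satisfies $|\operatorname{Im}\xi|\le|\operatorname{Re}\xi|+1$. So either $|\operatorname{Re}\xi|\ge1/4$ or $|\operatorname{Im}\xi|\le5/4$. In both cases
\[
|\cosh\xi|^2=\sinh^2(\operatorname{Re}\xi)+\cos^2(\operatorname{Im}\xi)\ge1/16 .
\]
Thus $H$ is holomorphic and bounded by $5$ in this half-plane. The substitution $z=\zeta/(2-2\zeta)$ maps the unit disk onto the half-plane. Hence $H=\sum_kH_k\zeta^k$ with $|H_k|\le5$.

Take an integer $q\ge2$ and put $\zeta_0=1-1/q$, which corresponds to $z_0=(q-1)/2$. Since $|\tanh\xi\mp1|=|e^{\mp\xi}|/|\cosh\xi|$, we have $|H(z_0)|\le6e^{-\sqrt{z_0}/(2\kappa)}$. With $n=q^2$,
\[
\Big|\sum_{k=0}^nH_k\zeta_0^k\Big|\le6e^{-\sqrt{z_0}/(2\kappa)}+5qe^{-q}.
\]
This is at most $\eta$ for $q=\lceil C\kappa^2\log^2(1/\eta)\rceil$. Expanding $z^j$ in powers of $\zeta$ shows that the sum on the left equals $\sum_{j=0}^nc_jw^{2j}\tanh^{(2j)}(y)$. Here $c_0=1$ and, for $j\ge1$,
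\[
0\le c_j=\frac{2^{-j}}{(2j)!}\sum_{k=j}^n\binom{k-1}{j-1}\zeta_0^k\le\binom nj .
\]
These numbers do not depend on $y$ or $w$. Finally, $\ad_g^{2j}f=u\,\bm w^{2j}\circ\tanh^{(2j)}(W\bm x)$ for $j\ge1$. Apply the estimate in each coordinate, with $y=(W\bm x)_i$ and $w=w_i$.
\end{proof}

Brackets with $E$ separate the Taylor terms of $X$, and those terms multiply vectors entrywise. Only odd powers occur in $\tanh$. Nonresonance supplies the even ones.

\begin{lemma}\label{lem:tree}
Let $\phi$ be a tree polynomial of order at most $m\ge1$ and weight at most $K$. Let $0<\eta\le1/2$ and $n=\lceil C\kappa^2\log(1/\eta)\rceil$. There is a Lie polynomial $P$ of length at most $2m(n+1)+1$ and weight at most $KC^{mn}$ such that, for every $W\in\mathcal W$,
\[
\|P(g,E,X)(0)-\phi(W)\|\le Km\eta .
\]
\end{lemma}

\begin{proof}
Call a monomial \emph{odd} if it is built from $\one$ using \eqref{eq:monomial} with odd $k$ only. We first represent odd monomials exactly.

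The operator $\ad_E$ multiplies a homogeneous field of degree $j$ by $j-1$. For odd $k$ define
\[
Z_k=\frac1{(k-1)!}\prod_{j=0}^{k-2}(\ad_E-j)\,X ,
\]
so $Z_1=X$. Then $Z_k=t_k(W\bm x)^k/k!+O(\|\bm x\|^{k+1})$, where $t_k=\tanh^{(k)}(0)$ is a nonzero integer (a signed tangent number). As a Lie polynomial, $Z_k$ has length at most $k$ and weight at most $1$.

If $Z$ vanishes to order $k\ge1$ at $0$, then $[Y,Z]$ vanishes to order $k-1$. Its term of degree $k-1$ is the derivative, in the direction $Y(0)$, of the term of degree $k$ of $Z$. Consequently
\[
\frac1{t_k}\big(\ad_{Y_1}\cdots\ad_{Y_k}Z_k\big)(0)=(WY_1(0))\circ\cdots\circ(WY_k(0)).
\]
Start from $g(0)=\one$ and use induction. Every odd monomial of order $m'$ is then the value at $0$ of a Lie polynomial of length at most $2m'+1$ and weight at most $1$.

Next we construct an odd polynomial $\chi$ with $|\chi|\le1$ on $[-1,1]$ and $\chi\ge1-\eta$ on $\Sigma$. The function
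\[
\chi_0(y)=\big(1-\kappa\operatorname{dist}(y,\Sigma)\big)_+-\big(1-\kappa\operatorname{dist}(-y,\Sigma)\big)_+
\]
is odd, bounded by $1$, $2\kappa$-Lipschitz, and equal to $1$ on $\Sigma$. Let $\mathcal B_j\psi(y)=\mathbb E\,\psi(\bar\xi)$ be the Bernstein polynomial of $\psi$, where $\bar\xi$ is the average of $j$ independent signs of mean $y$. This operation preserves oddness and the bound $1$. For $n_1=\lceil16\kappa^2\rceil$ we have $\mathcal B_{n_1}\chi_0\ge1-2\kappa/\sqrt{n_1}\ge1/2$ on $\Sigma$. For $n_2=\lceil8\log(2/\eta)\rceil$, Hoeffding's inequality gives $\mathcal B_{n_2}\sgn\ge1-\eta$ on $[1/2,1]$.

Let $\chi(y)=(\mathcal B_{n_2}\sgn)(\mathcal B_{n_1}\chi_0(y))$. Its degree is at most $n$. Expansion in Chebyshev polynomials shows that its coefficients have absolute sum at most $C^n$.

In each monomial of $\phi$, multiply every product \eqref{eq:monomial} with even $k$ by $\chi(W\one)$. There are at most $m$ such insertions. All factors have norm at most $1$, so the value of the monomial changes by at most $m\eta$. After expansion all monomials are odd, their order is at most $m(n+1)$, and the total weight is at most $KC^{mn}$. The first part of the proof applies to them.
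\end{proof}

\subsection{Universality of the Bias}

\begin{theorem}[A common bias runs every message-passing rule]\label{th:main}
Let Assumption~\ref{as:class} hold, let $d,u>0$, and let $T,\nu,\varepsilon\in(0,1]$.
\begin{enumerate}
\item[i.] For every message-passing rule $\phi$ there are a gain $\mu\in(0,\varepsilon]$ and a continuous, piecewise linear bias on $[0,T]$, with $b(0)=0$ and $|\dot b|\le\nu$, such that
\begin{equation}\label{eq:main}
\|\bm x(T)/\mu-\phi(W)\|\le\varepsilon\quad\text{for all }W\in\mathcal W .
\end{equation}
\item[ii.] Suppose $\phi$ is a tree polynomial of order at most $m\ge1$ and weight at most $K$. Let $\Lambda\ge e$ bound $d^{\pm1}$, $u^{\pm1}$, $L$, $K$, $1/T$, $1/\nu$ and $1/\varepsilon$. Then we can take
\begin{equation}\label{eq:gain}
\mu\ge\exp\big(-(m+\kappa+\log\Lambda)^C\big).
\end{equation}
\item[iii.] Conversely, for any integrable bias on any finite interval, the map from $W$ to the final state is a uniform limit on $\mathcal W$ of message-passing rules.
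\end{enumerate}
\end{theorem}

\begin{proof}
Every rule is a uniform limit of tree polynomials, so we may prove i and ii together for a tree polynomial. Put $\Theta=m+\kappa+\log\Lambda\ge2$. Call a number \emph{moderate} if it is at most $\exp(\Theta^C)$. Call a Lie polynomial \emph{admissible} if its length is at most $\Theta^C$ and its weight is moderate.

Replacing $(\bm x,W,u,b)$ by $(L\bm x,W/L,Lu,Lb)$ reduces the problem to $L=1$. This preserves $\kappa$ and multiplies the weight of $\phi$ by at most $L^m$. Undoing the change divides the bias and the gain by $L$. So assume $L=1$.

Apply Lemma~\ref{lem:tree} with $\eta=\varepsilon/(3m\max\{K,1\})$, and substitute $X=(f+dE)/u$. This gives an admissible $P_0$, of length $s_0$ and weight $K_0$, with
\[
\|P_0(f,g,E)(0)-\phi(W)\|\le\varepsilon/3 .
\]

Now replace $E$ by the field $\tilde E$ of Lemma~\ref{lem:euler}, with a new tolerance $\eta'\le\min\{1/2,d/u\}$. The norms $|\cdot|_{1/4}$ of $f,g,E,\tilde E$ are at most $M=d+u+2$. By multilinearity and \eqref{eq:multi}, the value at $0$ changes by at most
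\[
K_0s_0(8s_0M)^{s_0}u\eta'/d .
\]
This bound does not involve the coefficients of $\tilde E$. It is at most $\varepsilon/3$ for a moderate value of $1/\eta'$. The integer $n$ in Lemma~\ref{lem:euler} is then at most $\Theta^C$. Expanding $\tilde E$ gives a Lie polynomial $P_1$ of length at most $s_0(2n+1)$ and weight at most $K_0(1+2^n/d)^{s_0}$. It is admissible, it does not depend on $W$, and
\[
\|P_1(f,g)(0)-\phi(W)\|\le2\varepsilon/3 .
\]

To limit the slope of the bias, we treat it as a state. Put
\[
\bm z=(\bm x,b),\qquad F(\bm z)=(f(\bm x)+b\one,\,0),\qquad B=(0,\nu).
\]
Then $F$ is odd and $[B,F]=\nu(\one,0)$. The fields $F$ and $(\one,0)$ are tangent to the hyperplane $b=0$, where they restrict to $f$ and $g$. Hence the admissible polynomial $P_2(F,B)=P_1(F,[B,F]/\nu)$ takes the value $(P_1(f,g)(0),0)$ at the origin.

In the variables $\hat{\bm z}=4\bm z$ and $\hat t=4Mt$, the two fields become $F(\hat{\bm z}/4)/M$ and $B/M$. These satisfy the hypotheses of Lemma~\ref{lem:odd}. The change multiplies the value at $0$ of a bracket of length $\ell$ by $4(4M)^{-\ell}$. So we multiply each coefficient of $P_2$ by the corresponding $(4M)^\ell$, which preserves admissibility. Lemma~\ref{lem:odd}, with tolerance $\min\{\varepsilon/3,T\}$, gives a control $v$ and a gain that satisfies \eqref{eq:gain}. Let the bias be zero at first, and let it follow $\dot b=\nu v$ in the final $T_0/(4M)$ units of time. This proves \eqref{eq:main}.

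For iii, consider the Euler scheme
\[
\bm x^{k+1}=\bm x^k+hf(\bm x^k)+\Big(\int_{kh}^{(k+1)h}b\Big)\one,\qquad \bm x^0=0 .
\]
It is a message-passing rule. For every $W\in\mathcal W$, the field $f$ vanishes at $0$ and has Lipschitz constant at most $d+uL$ on $\mathbb R^N$. The trajectories are therefore uniformly bounded and equicontinuous. By Gronwall's inequality the scheme converges as $h\to0$, uniformly on $\mathcal W$.
\end{proof}

\begin{remark}
No relation between $u$ and the bifurcation threshold is required, so the theorem covers the dissensus regime of \cite{PBB}. Some gain is unavoidable, because every bias leaves $|x_i-x_j|\le2u/d$.
\end{remark}

The neutral initial state can itself be prepared without knowing the network. This uses a dither \cite{ZS}, which is large and fast, unlike the bias in Theorem~\ref{th:main}.

\begin{lemma}\label{lem:reset}
Under Assumption~\ref{as:class}, for all $R,\eta>0$ there is one bias that steers every state with $\|\bm x(0)\|\le R$ into $\|\bm x\|\le\eta$, for every $W\in\mathcal W$.
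\end{lemma}

\begin{proof}
Choose an integer $T_1\ge1$ with $Re^{-dT_1}\le\eta/2$. For an integer $k$, put $c(t)=k\sin(2\pi kt)$ and $b=\dot c+dc$. Then $\bm z=\bm x-c\one$ obeys
\[
\dot{\bm z}=-d\bm z+u\tanh(W\bm z+c\bm w).
\]
Thus $\|\bm z\|\le R+u/d$, and $\bm z=\bm x$ at times $0$ and $T_1$. Where $|c|\ge\sqrt k$, the $i$th saturated term equals $\sgn(w_i)\sgn(c)+o(1)$ as $k\to\infty$. This is uniform, because $|w_i|\ge\delta/2$. The remaining times have measure $o(1)$, and $\int_0^{T_1}e^{-d(T_1-t)}\sgn c(t)\,dt\to0$. Variation of constants gives $\|\bm x(T_1)\|\le\eta/2+o(1)$.
\end{proof}

Apply Theorem~\ref{th:main} with $\varepsilon/2$, and precede its bias by this reset with $\eta=\frac12\varepsilon\mu e^{-(d+uL)T}$. By Gronwall's inequality, the final state then satisfies \eqref{eq:main} for all $\|\bm x(0)\|\le R$.

\subsection{Assignments on Graphs of Bounded Degree}

We return to graphs. To allow agents that differ slightly, we give agent $i$ a \emph{type} $a_i$ that perturbs its self-weight.

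\begin{assumption}\label{as:graph}
An integer $\Delta$ and a finite set $\mathcal A\subset[0,1)$ are fixed. All degrees lie between $1$ and $\Delta$, all types lie in $\mathcal A$, and
\[
W=\alpha\mathcal I+\gamma\big(A+\operatorname{diag}(\bm a)\big),\qquad\gamma\ne0 .
\]
Moreover, $2\alpha+\gamma(k+a+a')\ne0$ for all integers $2\le k\le2\Delta$ and all $a,a'\in\mathcal A$.
\end{assumption}

Identical agents correspond to $\mathcal A=\{0\}$. The last condition excludes finitely many ratios $\alpha/\gamma$, and it gives Assumption~\ref{as:class} with a finite set $\Sigma$. For identical agents with the values $\alpha=0.3$, $\gamma=-0.03$ of \cite{PBB}, it holds when $\Delta\le9$. It holds for every $\Delta$ after an arbitrarily small change of $\gamma$.

\begin{definition}[Local assignment]
Color refinement sets $\col_0(i)=a_i$. It lets $\col_{r+1}(i)$ be the pair formed by $\col_r(i)$ and the multiset of the colors $\col_r(j)$ of the neighbors of $i$. Let $\mathcal G$ be a class of graphs with types, and let $\bm\sigma(G)$ be an assignment for each $G\in\mathcal G$. We call $\bm\sigma$ \emph{$r$-local} if $\sigma_i(G)$ is a function of $\col_r(i)$, the same function for all $G$.
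\end{definition}

The color $\col_r(i)$ is all that an anonymous agent can learn in $r$ rounds if, in each round, every agent sends one message of any length to all its neighbors; see \cite{Hella}.

\begin{theorem}[Enforceable assignments are the local ones]\label{th:local}
Let $\mathcal G$ be any class of graphs that satisfies Assumption~\ref{as:graph}.
\begin{enumerate}
\item[i.] One bias realizes $\bm\sigma(G)$ on all $G\in\mathcal G$, at a common time and with a common positive margin, if and only if $\bm\sigma$ is $r$-local for some $r$.
\item[ii.] Suppose $u\alpha>d$. There is $m_0>0$, depending only on $d,u,\alpha$, with the following property. If $\bm\sigma$ is $r$-local and $0<|\gamma|\le\gamma_0(d,u,\alpha,r,\Delta,\mathcal A)$, then one bias supported in $[0,1]$ realizes $\bm\sigma(G)$ with margin $m_0$, on all $G\in\mathcal G$, at all times beyond a common time. This remains true if the edges change after $t=1$, provided the degrees stay at most $\Delta$.
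\end{enumerate}
\end{theorem}

\begin{proof}
i. Put $\hat W=(W-\alpha\mathcal I)/\gamma$. The entry $(\hat W\one)_i=\deg(i)+a_i$ takes finitely many values and determines $a_i$. By Lagrange interpolation, the vector $\bm a$ and the indicator of each type are tree polynomials in $\hat W$. If $\phi$ is such a polynomial, so is $A\phi=\hat W\phi-\bm a\circ\phi$.

Suppose the indicators of the finitely many colors of round $r$ are tree polynomials. Multiplying one of them by $A$ counts the neighbors of that color. The count lies in $\{0,\dots,\Delta\}$, so the indicator of each possible count is a polynomial in it. Products of these indicators with those of round $r$ give the indicators of round $r+1$.

Hence an $r$-local assignment is a tree polynomial in $\hat W$. Its order $m$ and weight $K_1$ are bounded in terms of $r,\Delta,\mathcal A$. As a tree polynomial in $W$, it has order at most $m$ and weight at most
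\begin{equation}\label{eq:weight}
K_1\big(1+(1+|\alpha|)/|\gamma|\big)^m .
\end{equation}
Theorem~\ref{th:main} with $\varepsilon=1/2$ gives margin $\mu/2$.

Conversely, suppose a bias gives a common margin $\mu$. By Theorem~\ref{th:main}.iii, some $r$-round rule $\phi$ is within $\mu/2$ of the final state on all of $\mathcal G$. Then $\sigma_i(G)=\sgn\phi(W)_i$. By induction on the rounds, $\phi(W)_i$ is a function of $\col_r(i)$.

ii. Put $q(y)=-dy+u\tanh(\alpha y)$. Choose $\lambda,m_0>0$ such that $q(y)\ge2\lambda y$ on $[0,m_0]$. Then $m_0<u/d$. As $\gamma\to0$, we can keep $L$ and $\kappa$ bounded, because $\alpha>0$. Apply Theorem~\ref{th:main} with $T=\nu=1$ and $\varepsilon=\min\{1/3,m_0/2\}$. By \eqref{eq:gain} and \eqref{eq:weight},
\begin{equation}\label{eq:smallgamma}
\log(1/\mu)\le\big(\log(1/|\gamma|)\big)^C
\end{equation}
for small $|\gamma|$. The numbers $y_i=\sigma_ix_i$ lie in $[\frac23\mu,\frac43\mu]$ at $t=1$, and $\frac43\mu<m_0$.

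Set $b=0$ for $t>1$, and put $\vartheta=u|\gamma|(\Delta+1)$. Whatever the edges are,
\[
|\dot y_i-q(y_i)|\le\vartheta\|\bm y\|,\qquad\|\bm y\|\le u/d .
\]
Let $y_-=\min_iy_i$ and $y_+=\max_iy_i$. While $0<y_+\le4y_-$, for almost all $t$ we have
\[
\frac{\dot y_+}{y_+}\le\frac{q(y_+)}{y_+}+\vartheta,\qquad
\frac{\dot y_-}{y_-}\ge\frac{q(y_-)}{y_-}-4\vartheta .
\]
The function $q(y)/y$ is bounded and decreasing on $y>0$. So $y_-$ stays positive, and $\log(y_+/y_-)$ grows at rate at most $5\vartheta$. The ratio starts at most $2$. It therefore stays at most $4$ for a time $(\log2)/(5\vartheta)$.

If $4\vartheta\le\lambda$, then during this period $\log y_-$ grows at rate at least $\lambda$ until $y_-=m_0$. That takes at most $\lambda^{-1}\log(3m_0/(2\mu))$. By \eqref{eq:smallgamma}, this is less than $(\log2)/(5\vartheta)$ for small $|\gamma|$. Thus $y_-$ reaches $m_0$ by a common time. Finally, if $y_i=m_0$, then $\dot y_i\ge2\lambda m_0-\vartheta u/d>0$ for small $|\gamma|$. Hence $y_-\ge m_0$ from then on.
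\end{proof}

For example, let $\mathcal G$ consist of the graphs in which neighbors have different types. Go through the types in order, and put an agent on $\mathcal T_1$ unless a neighbor is already there. This assignment is $|\mathcal A|$-local. So one bias places a maximal independent set on $\mathcal T_1$ in every graph of $\mathcal G$, with a margin independent of the number of agents.

\section{APPLICATIONS}\label{sec:apps}

\subsection{Division of Labor on Changing Unknown Graphs}

Call a graph \emph{discrete} if color refinement eventually gives all agents different colors. This happens within $N$ rounds if it happens at all. Almost all graphs are discrete even with identical agents \cite{BES}, and every graph is discrete when the types are distinct. Some such condition is needed. On a regular graph, identical agents that start at the neutral state keep equal opinions under every bias.

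\begin{corollary}\label{cor:exact}
Let Assumption~\ref{as:graph} hold, and fix $\theta\in[0,1]$, $R>0$ and an integer $n$. There is one bias with the following property. On every connected discrete graph with $N\le n$ agents, and from every state with $\|\bm x(0)\|\le R$, it ends with exactly $\lfloor\theta N+\frac12\rfloor$ positive opinions and all others negative.
\end{corollary}

\begin{proof}
By induction on $s$, the color $\col_{n+s}(i)$ determines the set of colors $\col_n(j)$ of the agents within distance $s$ of $i$. On a connected discrete graph, $\col_{2n}(i)$ therefore determines $N$. It also determines the rank of $\col_n(i)$ among the colors present, in any fixed ordering of all possible colors. Sending the first $\lfloor\theta N+\frac12\rfloor$ agents to $\mathcal T_1$ is thus $2n$-local. It is a tree polynomial by the proof of Theorem~\ref{th:local}. Apply Theorem~\ref{th:main} with $\varepsilon=1/2$, preceded by the reset of Lemma~\ref{lem:reset}.
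\end{proof}

Consider now the game \eqref{eq:reward} with a known number $N\ge2$ of agents. Suppose they share a clock, know the parameters of \eqref{eq:nod} apart from the graph, and learn the exact average reward after each round. (In \cite{PBB} this average comes from a consensus protocol.) In each round the graph is fixed, connected and discrete, and it satisfies Assumption~\ref{as:graph}. Between rounds it may change arbitrarily.

Take $R\ge\max\{2,u/d,\|\bm x(0)\|\}$ and set $b=0$ between rounds, so that every round starts with $\|\bm x\|\le R$. Use $\theta=0$, $1/N$ and $1$ in the first three rounds. The three rewards determine the quadratic $\mathcal R$, and hence $y^*$. Use $\theta=y^*$ afterwards. From the fourth round on, the allocation is within $1/(2N)$ of $y^*$ and maximizes $\mathcal R$ among all feasible allocations. Each agent can generate the bias itself, without estimating the graph or the current allocation.

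\subsection{The Cost of Control on Random Graphs}\label{sec:random}

When the graph is known, we can ask for an arbitrary assignment of named agents. The bound \eqref{eq:gain} shows that this is far cheaper than the linearization predicts.

\begin{theorem}[Quasi-polynomial margin]\label{th:random}
Fix $p\in(0,1)$, $d>0$, $\alpha\in\mathbb R$ and $\gamma\ne0$. Let $G\sim G(N,p)$ and $W=\alpha\mathcal I+\gamma A$. With high probability, the following hold for all $u\in[1/N,1]$.
\begin{enumerate}
\item[i.] For every $\bm\sigma\in\{\pm1\}^N$ there is a bias, depending on $G$, with $|b|,|\dot b|\le1$, under which \eqref{eq:nod} realizes $\bm\sigma$ at time $1$ with margin $\exp(-(\log N)^C)$.
\item[ii.] Consider the linearization $\dot{\bm x}=J\bm x+b\one$, where $J=-d\mathcal I+uW$. At most a fraction $e^{-N/9}$ of the assignments can be realized at time $1$ with margin $N^{-N/9}$ by biases with $|b|\le1$.
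\end{enumerate}
\end{theorem}

For $\gamma<0$ the dissensus threshold $u^*$ is of order $N^{-1/2}$. The range of $u$ therefore includes the choice $u=1.1u^*$ made in \cite{PBB}.

\begin{proof}
Implied constants may depend on $p,d,\alpha,\gamma$.

i. We approximate $\bm\sigma$ by a tree polynomial of polylogarithmic order. Put $\ell=\log N$ and
\[
\bm t=\frac{A\one-Np\one}{4\sqrt{N\ell}} .
\]
By Hoeffding's inequality, $\|\bm t\|\le1/2$ with high probability. Define the matrix
\[
M_{kl}=\big(1-(t_k-t_l)^2\big)^n,\qquad n=\lceil\ell^6\rceil .
\]
Its entries then lie in $[0,1]$, and its diagonal entries equal $1$.

We first show that its row sums are $O(N/\ell^2)$ with high probability. Cover $[Np-2\sqrt{N\ell},Np+2\sqrt{N\ell}]$ by $O(\ell^{5/2})$ intervals of length $\sqrt N/\ell^2$. Binomial point probabilities are $O(N^{-1/2})$, so the number of degrees in one interval has mean $O(N/\ell^2)$. Given $A_{kl}$, the degrees of $k$ and $l$ are independent. Changing $A_{kl}$ changes the probability that either lies in the interval by $O(N^{-1/2})$. Hence the covariances are $O(1/N)$, and the count has variance $O(N)$. By Chebyshev's inequality and a union bound, every interval contains $O(N/\ell^2)$ degrees. If two degrees differ by more than $\sqrt N/\ell^2$, then $M_{kl}\le e^{-n/(16\ell^5)}\le N^{-1/16}$. The bound on the row sums follows.

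For agents $i,j$, put $\xi_k=A_{ik}-A_{jk}$ and $Q_{ij}=\bm\xi^TM\bm\xi$. Then $Q_{jj}=0$. We claim that, with high probability,
\begin{equation}\label{eq:Q}
|1-Q_{ij}/\bar Q|\le1/2\quad\text{for all }i\ne j,
\end{equation}
where $\bar Q=2p(1-p)N$.

Fix $i\ne j$ and let $\mathcal D=\{k\ne i,j:\xi_k\ne0\}$. With high probability $|\mathcal D|=(1+o(1))\bar Q$ for all pairs. Condition on the edges that avoid $i$ and $j$, and on the sums $A_{ik}+A_{jk}$ for $k\ne i,j$. This determines $\mathcal D$ and the principal submatrix $M_{\mathcal D}$. The variables $\xi_k$, $k\in\mathcal D$, remain independent uniform signs.

Whether $M_{\mathcal D}$ satisfies the above bounds on entries and row sums is determined by the conditioning. If it does, then
\[
\|M_{\mathcal D}\|_2=O(N/\ell^2),\qquad\|M_{\mathcal D}\|_F^2=O(N^2/\ell^2),
\]
and its trace is $|\mathcal D|$. By Proposition~\ref{prop:known}.i, its quadratic form differs from $|\mathcal D|$ by more than $\bar Q/4$ with probability $e^{-\Omega(\ell^2)}$. This allows a union bound over all pairs. The terms of $Q_{ij}$ with an index in $\{i,j\}$ contribute $O(N/\ell^2)$, by the bound on the row sums. This proves \eqref{eq:Q}.

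Now fix a graph with these properties. Expand $M_{kl}=\sum_{r+s\le2n}c_{rs}t_k^rt_l^s$, where $\sum|c_{rs}|\le5^n$. With $\bm e^{(r)}=A\bm t^r$,
\[
Q_{ij}=\sum_{r,s}c_{rs}\big(e^{(r)}_i-e^{(r)}_j\big)\big(e^{(s)}_i-e^{(s)}_j\big).
\]
For fixed $j$, treat the numbers $e_j^{(r)}\in[-N,N]$ as coefficients. Since $A=(W-\alpha\mathcal I)/\gamma$, the column $\bm Q_j=(Q_{ij})_i$ is the value at $W$ of a tree polynomial of order at most $2n+2$ and weight $N^{O(n)}$. Put
\[
\phi=\sum_j\sigma_j\big(\one-\bm Q_j/\bar Q\big)^{\lceil\log_2(4N)\rceil}.
\]
By \eqref{eq:Q}, $\|\phi(W)-\bm\sigma\|\le1/4$. The order of $\phi$ is $O(\ell^7)$, and its weight is $\exp(O(\ell^8))$.

For large $N$, Assumption~\ref{as:class} holds with $L=|\alpha|+|\gamma|N$, $\Sigma=\{\alpha+\gamma y:|y-Np|\le2\sqrt{N\ell}\}$ and $\kappa=O(1)$. Theorem~\ref{th:main} with $T=\nu=1$ and $\varepsilon=1/4$ gives margin $\mu/2\ge\exp(-\ell^C)$.

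ii. Let $\bm v_1$ be a leading eigenvector of $A$. By Proposition~\ref{prop:known}.ii, the restriction of $J$ to $\bm v_1^\perp$ has spectral norm at most some $\varrho=O(\sqrt N)$. Put $k=\lfloor N/4\rfloor$ and
\[
U=\operatorname{span}\{\bm v_1,\one,J\one,\dots,J^{k-1}\one\}.
\]
We have $\bm x(1)=\int_0^1e^{(1-t)J}\one\,b(t)\,dt$. Truncating the exponential series on $\bm v_1^\perp$ shows that the distance from $\bm x(1)$ to $U$ is at most
\[
\sqrt N\,e^{\varrho}\varrho^k/k!=N^{-N/8}e^{O(N)}<N^{-N/9}
\]
for large $N$. If $\bm x(1)$ realizes $\bm\sigma$ with margin $N^{-N/9}$, then $U$ meets the open orthant of $\bm\sigma$. By Proposition~\ref{prop:known}.iii and Hoeffding's inequality, the fraction of such orthants is at most $2^{1-N}\sum_{j\le k}\binom{N-1}{j}\le e^{-N/9}$ for large $N$.
\end{proof}

\section{CONCLUSION}\label{sec:end}

For $\tanh$ saturation and bounded nonresonant networks, a common bias gives NOD the power of anonymous message passing, up to scale, and no more. One signal serves all networks at once. This yields exact allocation on unknown discrete graphs of bounded size, and a quasi-polynomial margin for every assignment on a known dense random graph.

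These results describe what the model can do, and they are not yet a practical controller. The gains are very small, and we have not optimized the exponent in \eqref{eq:gain}. The slope of the bias is small but switches rapidly, and the construction needs accurate parameters and timing. We proved that decisions grow to order one and persist only for bistable agents with weak coupling. Open problems include the best possible gain for a given rule, other saturation functions, and more than two tasks.

\end{document}
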